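# The power of preemption in RCPSP: an asymptotic form of Liu's conjecture

Claude

*Autonomous unpublished manuscript*

**Abstract:** This paper bounds the ratio between the optimal non-preemptive and preemptive makespans of the RCPSP (Resource Constrained Project Scheduling Problem). The main result concerns one resource of capacity $m$ with unit requirements, that is, $m$ identical machines, with arbitrary processing times and precedence constraints. Liu conjectured in 1972 that the ratio is then at most $2m/(m+1)$. This is known for $m=2$. For $m\ge3$, the best general bound known to us was Graham's $2-1/m$. We prove the conjectured bound up to an additive term $O(m^{-3/2}\sqrt{\log m})$, so that the worst-case ratio is $2-(2+o(1))/m$. The exact conjecture remains open, and the new bound improves on Graham's only for very large $m$. The proof stretches a preemptive schedule according to equilibrium prices and places the activities at random. We also show that, with arbitrary requirements and any number of resources, the worst-case ratio on $n$ activities is $\Theta(\log^2 n)$.

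**Keywords:** Scheduling, Resource Constrained Project, Preemption, Liu's Conjecture, Fixed Point.

## 1 Introduction

We study how much preemption can shorten a project whose activities are linked by precedence constraints and compete for renewable resources. Damay, Quilliot and Sanlaville [4] describe preemptive and non-preemptive schedules in a single model, as sequences of valid antichains, and allow interruptions at arbitrary rational times. They recall that three unrelated unit activities on a resource of capacity 2 need time $3/2$ with such interruptions and time $2$ without them. The question treated here is how far apart the two optima can be.

For one resource of capacity $m$ and unit requirements, denote by $\rho_m$ the supremum of the ratio between the two optima. Graham's analysis of list scheduling [8] uses only the total work and the longest chain, so it gives $\rho_m\le 2-1/m$. The example above extends to $m+1$ activities and gives $\rho_m\ge 2m/(m+1)$. Liu [11] conjectured that this lower bound is the exact value. Coffman and Garey [3] proved it for $m=2$. The bound $2m/(m+1)$ is also known for unit processing times and for trees (Hong and Leung [9]), and for independent activities (see Braun and Schmidt [2]). To our knowledge, Graham's bound had not been improved for any $m\ge3$ when both the processing times and the precedence constraints are arbitrary.

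We prove that
$$\rho_m=\frac{2m}{m+1}+O\!\left(m^{-3/2}\sqrt{\log m}\right).$$
Thus $2-\rho_m$, which was known to lie between $1/m$ and $2/(m+1)$, is asymptotic to the value predicted by Liu. We do not obtain the exact conjecture. The constants are not optimized, and our bound falls below Graham's only from about $m=10^7$ on.

The proof gives each activity a time window and draws its starting time at random inside it. Windows were used in this way by Jansen and Ohnesorge [10] for moldable jobs, and earlier, with preemption, by Makarychev and Panigrahi [12]. Overloads are removed by a variant of job-driven list scheduling [13]. What is new is the choice of the windows. One measure serves both as the extra time inserted in the preemptive schedule and as a price that the activities try to avoid. We bound the total price paid, and a fixed point argument turns this bound into a schedule.

Concerning arbitrary resource requirements, Gafarov, Lazarev and Werner [6] give instances with $n$ activities and a ratio of order $\log n$. For one resource, a matching upper bound follows from the analysis of Augustine, Banerjee and Irani [1]. We show that the right order is $\log^2 n$ when the number of resources is not restricted.

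Section 2 introduces windows and prices and states the main result. Section 3 builds the non-preemptive schedule. Section 4 deals with arbitrary requirements, and section 5 lists what remains open.

## 2 The stretched schedule model

### 2.1 Notations and definitions

Let $V$ be the set of activities, $p_j>0$ the processing time of activity $j$, and $\prec$ the precedence order. Following [4], a *valid antichain* is a set of pairwise unrelated activities whose total requirements do not exceed the capacities. A *preemptive schedule* is a finite sequence of valid antichains with positive durations, in which every activity receives its processing time and ends before its successors start. It is *non-preemptive* if every activity is executed on a single time interval.

Denote by $C_\emptyset$ and $C_V$ the optimal preemptive and non-preemptive makespans. If preemption is forbidden for only some activities, as allowed in [4], the optimum lies between these two values. We write $x^+=\max(x,0)$, and $|X|$ for the Lebesgue measure of a set $X\subseteq\mathbf R$.

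In sections 2 and 3 and in the appendix, there is one resource of capacity $m$, and every activity requires one unit of it.

**Theorem 2.1 (Main theorem)** *Let $m\ge2$ and $q=\lceil 12\sqrt{(m+1)\ln m}\,\rceil$. Every project with one resource of capacity $m$ and unit requirements satisfies*
$$C_V\le\left(2-\frac{2}{m+2}+\frac{64\,q}{(m+2)^2}+\frac{2}{m^2}\right)C_\emptyset .$$

For $m+1$ unrelated unit activities we have $C_V=2$ and $C_\emptyset=(m+1)/m$. Together with the theorem, this gives the estimate of $\rho_m$ announced above.

### 2.2 Windows and prices

Fix a preemptive schedule of makespan $T$, and let $0=y_0<y_1<\dots<y_h=T$ be the instants that delimit its antichains. On each interval $[y_{i-1},y_i]$, fill every unused unit of capacity with a dummy activity of length $y_i-y_{i-1}$, unrelated to the others. Dummy activities are from now on members of $V$. They can be deleted from the final schedule.

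Let $E_j$ be the set of instants at which $j$ is executed, $a_j$ its first instant and $b_j$ its last one. Then $|E_j|=p_j\le b_j-a_j$, and $i\prec j$ implies $b_i\le a_j$. Moreover,
$$\text{almost every point of }[0,T]\text{ lies in exactly }m\text{ sets }E_j,\qquad \sum_j p_j=mT. \tag{1}$$

**Definition 1 (price)** *A price is a finite Borel measure $\pi$ on $\Omega=\{1,\dots,h\}\times[0,1]$. Its mass on $\{i\}\times[0,1]$ is denoted by $s_i$, and its total mass by $S$.*

A price lengthens the $i$-th interval by $s_i$, so that the instant $y_i$ is moved to $\tau(y_i)=y_i+s_1+\dots+s_i$. The point $(i,u)\in\Omega$ represents the instant $(1-u)\tau(y_{i-1})+u\,\tau(y_i)$. Through this map we also regard $\pi$ as a measure on the stretched horizon $[0,T+S]$.

The *window* of $j$ is $[A_j,B_j]=[\tau(a_j),\tau(b_j)]$, of length $w_j\ge p_j$. A start $x$ is *admissible* for $j$ if $A_j\le x\le B_j-p_j$. Any choice of admissible starts respects the precedence constraints.

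The *core* of $j$ is the open interval $(B_j-p_j,\,A_j+p_j)$, which is empty when $w_j\ge2p_j$. The activity covers its core whatever its start. The length of the core is $k_j=(2p_j-w_j)^+$, and we set $K=\sum_j k_j$.

To work with continuous functions, fix $0<\zeta\le\min_j p_j/2$ and replace the indicator of $(0,p_j)$ by
$$\varphi_j(t)=\big(\min\{1,\ t/\zeta,\ (p_j-t)/\zeta\}\big)^+ .$$
This function lies below the indicator, and their integrals differ by $\zeta$. Define
$$\chi_j(t)=\min\{\varphi_j(t-A_j),\ \varphi_j(t-B_j+p_j)\},\qquad \chi=\sum_j\chi_j .$$
As $\varphi_j$ is unimodal, $\chi_j(t)\le\varphi_j(t-x)$ for every admissible $x$. As $\chi_j\le1$ vanishes outside the core, $\int\chi(t)\,dt\le K$.

Finally, the *cost* of $j$ is the price of its cheapest placement:
$$c_j=\min_{x\text{ admissible}}\int\varphi_j(t-x)\,d\pi(t).$$

### 2.3 A bound on the total cost

The next theorem is the central step. Its proof is given in the appendix.

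**Theorem 2.2 (Price theorem)** *Let $0<\varepsilon<1/18$ and $\theta=\frac12-7\varepsilon$. Every price $\pi$ satisfies*
$$\sum_j c_j-\varepsilon\int\chi\,d\pi\ \le\ (1-\theta)(mT-K)+(\theta-\varepsilon)\,mS .$$

**Remark** For $\varepsilon\to0$ the theorem reads $\sum_j c_j\le\frac12(mT-K+mS)$. Suppose that every priced instant is paid for by $m+1$ activities. Then $\sum_j c_j\ge(m+1)S$, whence $(m+2)S+K\le mT$, and the stretched horizon is at most $(2-\frac2{m+2})T$. The parameter $\varepsilon$ creates the margin needed for a random placement.

## 3 Building non-preemptive schedules

### 3.1 Removing overloads

We first convert a non-preemptive schedule that ignores the capacity into a feasible one.

**Lemma 3.1 (Overload Lemma)** *Let the intervals $[x_j,x_j+p_j)\subseteq[0,D]$ respect the precedence constraints, and let $L(y)$ be the number of them that contain $y$. For every integer $q$ with $1\le q\le m$, there is a feasible non-preemptive schedule of makespan at most*
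$$D+\frac1q\int_0^D\big(L(y)-(m+1-q)\big)^+dy .$$

**Proof.** Number the activities by nondecreasing $x_j$. We say that $j$ *covers* $y$ if $x_j\le y<x_j+p_j$. If $j$ starts at $t_j$ in the new schedule, it is *running* during $[t_j,t_j+p_j)$, and its *position* at such a time $t$ is $x_j+t-t_j$. With $t_0=0$, let $t_j$ be the first time $t\ge t_{j-1}$ at which

i) fewer than $m$ activities $i<j$ are running;

ii) every running activity $i<j$ has position at least $x_j$.

Condition i) enforces the capacity. If $i\prec j$, then $i<j$ and all positions of $i$ are smaller than $x_j$, so ii) enforces the precedence constraint. At any time before the makespan some activity is running, since otherwise the next one would have started.

Consider such a time $t$, with running activities $i_1<\dots<i_r$. By ii), their positions satisfy $z_1\ge\dots\ge z_r$. Hence $z_k$ is covered by all of $i_1,\dots,i_k$. We distribute a total charge of 1 among the pairs $(i_k,z_k)$.

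If $i_r$ is the last activity, in the numbering, that covers $z_r$, the pair $(i_r,z_r)$ receives the whole charge.

Otherwise some $j>i_r$ covers $z_r$, and $j$ is not running. If $j$ were completed, then $i_r$ would have run throughout the execution of $j$, and ii) would give $x_j+p_j\le z_r$, a contradiction. So $j$ has not started. The first activity $j'$ that has not started satisfies $x_{j'}\le x_j\le z_r$, so ii) holds for $j'$ at time $t$. Therefore i) fails and $r=m$. In this case each pair $(i_k,z_k)$ with $k>m-q$ receives $1/q$.

A pair $(j,y)$ can be charged only at time $t_j+y-x_j$. The makespan is therefore the integral over $y$ of the charges of the pairs $(j,y)$. The last activity covering $y$ is charged at most 1. Any other one is charged at most $1/q$, and only if at least $m-q$ smaller activities cover $y$. There are at most $(L(y)-1-(m-q))^+$ such activities. ■

### 3.2 Equilibrium prices

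We use the theorem of Fan [5] and Glicksberg [7]: a correspondence from a nonempty compact convex subset of a locally convex Hausdorff space into itself, with closed graph and nonempty convex values, has a fixed point.

**Proposition 3.2 (Equilibrium)** *Let $0<\varepsilon<1/18$ and $\beta=(2-4\varepsilon)/(1+14\varepsilon)$. There exist a price $\pi$ and independent random admissible starts $x_j$ such that*
$$(m+\beta)S+K\le mT, \tag{2}$$
*and such that $\tilde L(t)=\sum_j\varphi_j(t-x_j)$ satisfies, for all $t\in[0,T+S]$,*
$$\mathbf E\,\tilde L(t)\le m+1-\varepsilon\,\big(m+2-\chi(t)\big). \tag{3}$$

**Proof.** Write $x_j=A_j+\sigma_j(w_j-p_j)$ with $\sigma_j\in[0,1]$. Let $\mathcal P$ be the set of prices with $S\le T$. Consider the pairs $(\pi,\mu)$, where $\pi\in\mathcal P$ and $\mu=(\mu_j)$ is a family of probability measures on $[0,1]$. They form a compact convex set for the weak topology.

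Given such a pair, draw the $\sigma_j$ independently according to the $\mu_j$. Set $F=\mathbf E\,\tilde L-\varepsilon\chi$, regarded as a function on $\Omega$, and $H=m+1-\varepsilon(m+2)$. We associate to $(\pi,\mu)$ all pairs $(\pi',\mu')$ such that

- each $\mu'_j$ is supported by the values of $\sigma_j$ that attain the cost $c_j$ for $\pi$;
- $\pi'$ maximizes $\int_\Omega(F-H)\,d\pi'$ over $\mathcal P$.

The masses $s_i$ are continuous in $\pi$, hence so are the windows and the map from $\Omega$ to the stretched horizon. All the objectives above are therefore jointly continuous, and the correspondence has a closed graph. Its values are nonempty and convex. Let $(\pi,\mu)$ be a fixed point.

The zero measure belongs to $\mathcal P$, so $\int(F-H)\,d\pi\ge0$. By the choice of $\mu$ and Theorem 2.2,
$$HS\le\int F\,d\pi=\sum_j c_j-\varepsilon\int\chi\,d\pi\le(1-\theta)(mT-K)+(\theta-\varepsilon)mS .$$
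Now $H-(\theta-\varepsilon)m=(1-\theta)m+1-2\varepsilon$ and $\beta=(1-2\varepsilon)/(1-\theta)$. Dividing by $1-\theta$ gives (2).

In particular $S<T$. If $F$ exceeded $H$ somewhere, every maximizer of $\int(F-H)\,d\pi'$ would have mass $T$. Hence $F\le H$ everywhere, which is (3). ■

### 3.3 Random placement

The margin in (3) is small where many cores overlap, but there the load is almost deterministic. The following lemma shows that the expected overload is then paid for by the cores.

**Lemma 3.3 (Concentration Lemma)** *Let $q$ be as in Theorem 2.1, and suppose that $\varepsilon=2q/(m+2)<1/18$. Let $Y$ be a sum of independent random variables with values in $[0,1]$, and let $\chi\ge0$ be a number such that $\chi\le\mathbf EY\le m+1-\varepsilon(m+2-\chi)$. Then*
$$\frac1q\,\mathbf E\big(Y-(m+1-q)\big)^+\le\frac{\chi}{m+2}+\frac1{m^2}.$$

**Proof.** The hypothesis gives $(1-\varepsilon)\chi<(1-\varepsilon)(m+1)$. So $\chi<m+1$ and $\mathbf EY\le m+1$. Set $Z=Y-\mathbf EY$.

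For $|\lambda|\le1$ we have $e^\lambda-1\le\lambda+\lambda^2$, and independence yields $\mathbf E\,e^{\lambda Z}\le e^{\lambda^2(m+1)}$. Take $\lambda=q/(8(m+1))$ and use $z^+\le e^{\lambda z}/\lambda$. For both signs,
$$\mathbf E\,(\pm Z-q/4)^+\le\frac{8(m+1)}{q}\exp\left(-\frac{q^2}{64(m+1)}\right)\le\frac q{m^2}. \tag{4}$$

Let $\alpha=1-\chi/(m+2)\in(0,1]$. Then $Y-(m+1-q)\le Z+\nu$, where $\nu=q(1-2\alpha)$.

If $\alpha\le1/4$, then $\nu\ge q/4$, and
$$\mathbf E(Z+\nu)^+=\nu+\mathbf E(-Z-\nu)^+\le q(1-\alpha)+\mathbf E(-Z-q/4)^+ .$$
If $\alpha>1/4$, then
$$(Z+\nu)^+\le q(1-\alpha)+(Z-q\alpha)^+\le q(1-\alpha)+(Z-q/4)^+ .$$
In both cases (4) concludes, since $1-\alpha=\chi/(m+2)$. ■

### 3.4 Proof of the main theorem

If $36q\ge m+2$, the stated ratio is at least $2-\frac{2}{9(m+2)}\ge2-\frac1m$, and Graham's bound applies. Otherwise $\varepsilon=2q/(m+2)<1/18$ and $q\le m$.

Start from any preemptive schedule, of makespan $T$, and take the price and the random starts of Proposition 3.2. Let $L(t)$ be the number of intervals $[x_j,x_j+p_j)$ that contain $t$. Then $L\ge\tilde L$ and $\int(L-\tilde L)\,dt=n'\zeta$, where $n'$ is the number of activities, dummy ones included. Also $\chi\le\tilde L$, so Lemma 3.3 applies to $\tilde L(t)$ for every $t$.

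Apply Lemma 3.1 with $D=T+S$ and take expectations:
$$C_V\le T+S+\frac{K}{m+2}+\frac{T+S}{m^2}+n'\zeta .$$
Since $\beta\le2$, inequality (2) gives $S+K/(m+2)\le mT/(m+\beta)$, and in particular $S\le T$. Hence
$$C_V\le\left(2-\frac{\beta}{m+\beta}+\frac2{m^2}\right)T+n'\zeta .$$
Moreover $\beta\ge2-32\varepsilon$, so that
$$\frac\beta{m+\beta}\ge\frac{2-32\varepsilon}{m+2}=\frac2{m+2}-\frac{64q}{(m+2)^2}.$$
The theorem follows by letting $\zeta$ tend to 0. ■

## 4 Arbitrary resource requirements

We now allow any number of resources and arbitrary requirements. The two proofs below rest on the standard sampling and deletion methods.

**Theorem 4.1** *Every project with $n\ge2$ activities satisfies $C_V\le(3+2\lceil\log_2n\rceil\ln n)\,C_\emptyset$. Conversely, for every large $n$ there is a project with $n$ activities, no precedence constraints and at most $n^2$ resources of capacity 1, such that $C_V=\Omega(\log^2n)\,C_\emptyset$.*

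### 4.1 The upper bound

Take a preemptive schedule of makespan $T$. For $1\le k\le\lceil\log_2n\rceil$, let class $k$ contain the activities with $2^{-k}T<p_j\le2^{1-k}T$.

Draw $\lceil2^k\ln n\rceil$ independent uniform instants in $[0,T]$. A given activity of class $k$ is executed at none of them with probability less than $1/n$. So there is a choice of instants, all interior to the intervals of the antichains, such that every activity of the class is executed at one of them. Assign each activity to such an instant. The activities of class $k$ assigned to the same instant form a batch, which is a valid antichain.

Each remaining activity has length at most $T/n$. It forms a batch by itself, attached to an interior instant of its execution.

Run the batches without preemption, in the order of their instants. This respects the precedence constraints, and the makespan is at most
$$T+\sum_k(2^k\ln n+1)\,2^{1-k}T\le(3+2\lceil\log_2n\rceil\ln n)\,T .\qquad ■$$

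### 4.2 The lower bound

Let $\delta=1/30$ and $N=\lfloor n/\log_2n\rfloor$. For each integer $k$ with $N^\delta\le2^k\le N^{2\delta}$, create $N$ candidates of *class* $k$. Each of them draws $2^k$ *slots* from $\{1,\dots,N\}$, independently and uniformly. Set $u_k=\lceil\delta N\ln N/(10\cdot2^k)\rceil$. Two properties hold with probability tending to 1.

*Few short cycles.* Call *bad* a candidate that draws a slot twice, a pair of candidates that share two slots, and a triple that meets pairwise in three distinct slots. With $r\le N\log_2N$ candidates and $\Delta=N^{2\delta}$, the expected number of bad configurations is at most $\sum_{i=1}^3(r\Delta^2/N)^i=o(\sqrt N)$. So at most $\sqrt N$ candidates belong to one.

*No small hitting set.* For large $N$, a fixed set of $u_k$ slots is avoided by a candidate of class $k$ with probability at least $N^{-\delta/4}$. By Chernoff's bound, it is avoided by fewer than $N^{1-\delta/4}/2$ of them with probability at most $\exp(-N^{1-\delta/4}/8)$. There are only $\exp(O(N^{1-\delta}\ln^2N))$ such sets. So, for every $k$, every set of at most $u_k$ slots is avoided by at least $N^{1-\delta/4}/2$ candidates of class $k$.

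Fix an outcome with both properties, and delete the candidates that belong to a bad configuration. The others become activities, of length $2^k$ in class $k$. For each pair of activities with no common slot, create a resource of capacity 1 that both require. Executing each activity in its own slots shows that $C_\emptyset\le N$.

Consider a non-preemptive schedule of makespan $C\le N\ln^2N$; a longer one already satisfies the claim. Activities that run together pairwise share a slot. As no bad pair or triple is left, two or more such activities have exactly one slot in common. Let $d(x)$ be the total time during which at least two activities run and their common slot is $x$. Then $\sum_x d(x)\le C$. Set $U_k=\{x: d(x)\ge2^{k-1}\}$.

Cut the horizon into cells of length $2^{k-1}$. Every activity of class $k$ runs throughout some cell, and we assign it to one such cell. If two activities are assigned to the same cell, their common slot belongs to $U_k$. Therefore at most $2N^{1-\delta}\ln^2N$ activities of class $k$, one per cell, avoid $U_k$. Even with the deleted candidates, this is less than $N^{1-\delta/4}/2$ for large $N$. Hence $|U_k|>u_k$, where $|U_k|$ is the cardinality of $U_k$.

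For each slot $x$, the sum of $2^{k-2}$ over the $k$ such that $x\in U_k$ is at most $d(x)$. There are at least $\delta\log_2N-1$ classes, so
$$C\ge\sum_k2^{k-2}u_k\ge(\delta\log_2N-1)\,\frac{\delta N\ln N}{40}=\Omega(N\log^2n).$$
Adding unit activities that require no resource brings the number of activities to exactly $n$. ■

## 5 Concluding remarks

The worst-case gain from preemption is $2-(2+o(1))/m$ on $m$ identical machines, and $\Theta(\log^2n)$ for the general RCPSP. Two losses separate the first result from Liu's conjecture. The main one is the margin $\varepsilon$ required by the independent random placement. The other comes from the Price theorem, which even for $\varepsilon\to0$ leads to $2-2/(m+2)$ instead of $2-2/(m+1)$. The conjecture thus remains open for every $m\ge3$. The proof is also not algorithmic, since it relies on a fixed point. It would be useful to know whether suitable prices can be computed in polynomial time from a given preemptive schedule.

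## Appendix: Proof of the Price theorem

**Proof.** Both sides of the inequality are continuous in $\pi$. We may therefore assume that $\pi$ consists of finitely many atoms, none of them at an instant $\tau(y_i)$. Set $\eta=\varepsilon/\theta$. Then $\eta<1/2$ and $\theta(2+14\eta)=1$.

**The clock.** For $t\in\mathbf R$, let $v(t)=t-\pi((-\infty,t])$. This function increases at unit speed, except that at each atom it falls by the mass of that atom. It satisfies $v(A_j)=a_j$ and $v(B_j)=b_j$. We call its values *levels*.

The *drop* of an atom at $t$ is the interval of levels $(v(t),v(t^-))$. Let $d(y)$ be the number of drops that contain $y$, so that $\int d=S$. We ignore the finitely many endpoints of drops. Every other level $y$ is taken by $v$ exactly $d(y)+1$ times.

Define the *gain* of $j$ by $g_j=p_j-c_j$. Since $\varphi_j$ lies below the indicator of $(0,p_j)$,
$$g_j\ge v(x+p_j)-v(x)\quad\text{for every admissible }x. \tag{5}$$

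**The free levels.** Let
$$Q(y)=\max_{z\le y}\int_z^y\big((1-\eta)d-1\big),\qquad f=1-(1-\eta)d+Q' .$$
Here $Q$ is the backlog of a queue with arrival rate $(1-\eta)d$ and service rate 1, and $f$ is its idle rate. The function $Q$ is continuous, piecewise linear and of bounded support.

Up to finitely many levels, the following holds. Where $Q>0$ we have $f=0$. Where $Q=0$ we have $Q'=0$ and $(1-\eta)d\le1$, hence $d\le1$. Thus $f=1$ on $N_0=\{Q=0,\ d=0\}$, $f=\eta$ on $N_1=\{Q=0,\ d=1\}$, and $f=0$ elsewhere. As $1-f\ge0$ and $\int_{\mathbf R}(1-f)=(1-\eta)S$,
$$\int_0^Tf\ge T-(1-\eta)S. \tag{6}$$

Put $P_j=\int\chi_j\,d\pi$. We shall prove that every activity satisfies
$$g_j-k_j\ge\theta\left(\int_{E_j}f-k_j-\eta P_j\right). \tag{7}$$
Summing (7) over $j$, and using (1), (6) and $\theta\eta=\varepsilon$, gives
$$mT-\sum_jc_j\ge(1-\theta)K+\theta mT-(\theta-\varepsilon)mS-\varepsilon\int\chi\,d\pi ,$$
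which is the theorem.

Fix an activity and omit its index. Let $\ell=b-a\ge p$. The mass of $\pi$ in the window is $w-\ell$.

**Case 1: $w<2p$.** Let $d_0(y)$ be the number of drops containing $y$ that come from atoms in the core $(B-p,A+p)$. Then $\int d_0\ge P$. For such an atom at $t$, we have $v(t^-)\le a+(t-A)<b$ and $v(t)\ge b-(B-t)>a$. So $d_0$ vanishes outside $[a,b]$.

We claim that
$$\int_z^bd_0\le b-z\quad\text{for all }z\in[a,b]. \tag{8}$$
Suppose that the left side is positive. During $(A,A+p)$, the function $v$ starts from $a$, passes upward through every level of $(a,z)$ at least once, and passes upward through every level $y>z$ at least $d_0(y)$ times. Its total upward travel is $p$. Hence $(z-a)+\int_z^bd_0\le p\le b-a$, which proves (8).

Let $z$ be the largest zero of $Q$ in $[a,b]$, or $z=a$ if there is none. On $(z,b]$ we have $f=0$, so $\int_z^b(1-f)\ge\int_z^bd_0$ by (8). On the remaining part,
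$$\int_a^z(1-f)=(1-\eta)\int_a^zd+Q(a)-Q(z)\ge(1-\eta)\int_a^zd_0 .$$
Adding the two inequalities gives
$$\int_Ef\le\int_a^bf\le\ell-(1-\eta)P. \tag{9}$$

The two extreme placements satisfy $\varphi(t-A)+\varphi(t-B+p)\le1+\chi_j(t)$ in the window, and both vanish outside it. So $2c\le(w-\ell)+P$. With $w=2p-k$ and (9), this yields
$$g-k\ge\tfrac12(\ell-P-k)\ge\tfrac12\left(\int_Ef-k-\eta P\right).$$
Also $c\le w-\ell\le p-k$, that is, $g-k\ge0$. Since $0<\theta\le1/2$, these two inequalities imply (7).

**Case 2: $w\ge2p$.** Here $k=P=0$. The average price of the interval $(x,x+p)$ over the admissible $x$ is at most $p(w-\ell)/(w-p)\le p$, so $g\ge0$.

For a level $y$, let $X_y$ be the set of admissible $x$ such that $v(x)<y\le v(x+p)$. We first show that
$$Q(y)=0\ \Longrightarrow\ |X_y|\le(2+2\eta)\,g. \tag{10}$$
Indeed, if $Q(y)=0$ and $z>0$, the time that $v$ spends in $(y-z,y)$ is
$$\int_{y-z}^y(1+d)\le z+\frac z{1-\eta}\le(2+2\eta)z .$$
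So whenever $(2+2\eta)z<|X_y|$, some $x\in X_y$ has $v(x)\le y-z$, and (5) gives $g\ge z$. This proves (10).

*Claim A: $|E\cap N_0|\le(2+2\eta)g$.*

A level $y\in N_0\cap(a,b)$ is taken at a single time $t_y\in(A,B)$, with $v<y$ before and $v>y$ after. If some such $t_y$ lies in $[A+p,B-p]$, then $X_y\supseteq(t_y-p,t_y)$. By (10), $|E\cap N_0|\le p\le(2+2\eta)g$.

Otherwise every such $y$ has $t_y<A+p$ or $t_y>B-p$. In the first case, (5) gives $y-a<v(A+p)-v(A)\le g$. In the second, it gives $b-y<v(B)-v(B-p)\le g$. Hence $|E\cap N_0|\le2g$.

*Claim B: $|E\cap N_1|\le12g$.*

If $w\le5p/2$, the two extreme placements are disjoint, so $c\le(w-\ell)/2\le3p/4$. Then $g\ge p/4$ and the claim holds.

Let now $w>5p/2$ and $u=|E\cap N_1|/4$. We may assume $u>0$, and we have $u\le p/4$. Choose $y\in N_1$ with $a+u\le y\le b-u$. Call a time $t$ *low* if $v(t)<y$ and *high* otherwise. Since $v$ increases at most at unit speed, all times of $[A,A+u)$ are low and all times of $(B-u,B]$ are high.

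Suppose that $|X_y|<u$. Then there are $t\in[A,A+u)$ and $t'\in(B-u,B]$, neither of which is congruent modulo $p$ to a point of $X_y$. A low time of the window followed, $p$ later, by a high time of the window is a point of $X_y$. By induction, all the times $t+ip$ in the window are low, and all the times $t'-ip$ in the window are high.

As $t'-t>w-2u>2p$, each of the intervals $(t,t+p)$, $(t+p,t+2p)$ and $(t+2p,t+3p)$ begins at a low time and contains a high time. The function $v$ jumps only downward, so it takes the value $y$ in each of the three. This contradicts $d(y)+1=2$.

Therefore $|X_y|\ge u$, and (10) gives $u\le3g$. This proves Claim B.

The two claims give
$$\int_Ef=|E\cap N_0|+\eta\,|E\cap N_1|\le(2+14\eta)\,g=g/\theta ,$$
which is (7). ■
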